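# Computing Optimal Weights and All Sparsest Points of Rational Polyhedral Sets with Generic Sparse Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Luo showed that ℓ₀-minimization over $P=\{x\ge 0: Ax=b\}$ reduces to one weighted ℓ₁-problem once an optimal weight is known. We compute such a weight in polynomial time for every integer matrix $A$, every support and every sparsity level, provided that the nonzero values of some point of $P$ are arithmetically generic. If that point has $k$ nonzero values, independent values with $k^2/2+O(k\log(2m\Delta))$ random bits each suffice with high probability. Here $m$ is the number of rows and $\Delta$ bounds the minors of $A$ of order at most $k+1$. The weight comes from lattice reduction in dual space. The algorithm certifies global optimality and lists all sparsest points with polynomial delay. The sparsest supports are also found when $b$ carries an exponentially small error. In particular, $k+1$ sufficiently precise measurements recover a generic $k$-sparse vector in polynomial time, for every full-spark integer matrix and for arbitrary Fourier samples in prime dimension. At this level of generality exponential accuracy is necessary, and a smaller bit count would improve the Lagarias–Odlyzko–Frieze theorem on random subset sums.

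**Key words.** Polyhedral set, sparsest point, optimal weight, integer relation, lattice reduction, global optimality, smoothed analysis

**AMS subject classifications:** 90C05, 90C26, 90C60, 11Y16, 94A12

## 1 Introduction

Consider a nonempty polyhedral set

$$P=\{x\in\mathbb R^n:\ Ax=b,\ x\ge 0\},$$

where $A\in\mathbb Z^{m\times n}$ and $b\neq 0$. Rational matrices are covered by clearing denominators. We study the problem

$$k^*=\min\{\|x\|_0:\ x\in P\},\tag{1}$$

whose solutions are the sparsest points of $P$. This problem is NP-hard [19].

Efficient methods for (1) usually depend on a property of $A$. Basis pursuit succeeds under restricted isometry [3] or neighborliness [8], and on random supports for subsampled unitary matrices [6]. Reweighted ℓ₁-methods [4] often do better in experiments. For arbitrary matrices, Chandrasekaran, Meka and Stavropoulos [5] obtain a small prediction error when the support is random and the number of rows is a sufficiently large polynomial in the sparsity. Exhaustive search does much more: $k+1$ measurements in general position identify a generic $k$-sparse vector [2, 25]. Message passing approaches this limit asymptotically with specially designed matrices [7, 14].

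Zhao and Luo [26] approached (1) from dual space. They call $w\ge0$ an *optimal weight* if $\min\{w^Tx:x\in P\}=1$ and every minimizer is a sparsest point. They proved that such weights always exist and correspond to the densest dual slack vectors. Their convex relaxation finds a sparsest point under assumptions that include a strict regularity condition. Their work leaves two questions. When can an optimal weight actually be computed? Can one find all sparsest points, and verify that they are sparsest, without assuming uniqueness?

In this paper, we answer both questions for every integer matrix when the nonzero values are generic. Fix any support $S$ of size $k$, and let $b=Ax^*$ with $x^*\ge0$ supported on $S$. Suppose that the nonzero values of $x^*$ are independent and that each carries

$$k^2/2+O(k\log(2m\Delta))+\log(1/\varepsilon)\tag{2}$$

random bits, where $\Delta$ is a known bound on the minors of $A$ of order at most $k+1$. These may be low-order bits that perturb adversarial values. With probability at least $1-\varepsilon$, a deterministic polynomial-time algorithm then produces

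- a weighted ℓ₁-problem whose optimal vertices are exactly the sparsest points of $P$;
- a certificate that no sparser point exists;
- an optimal weight for any chosen sparsest point.

No incoherence, spark or regularity condition is imposed, and $P$ may have exponentially many sparsest points. On exact data the algorithm never returns a wrong answer. With a larger polynomial number of random bits, it extends to an exact algorithm with polynomial expected running time, in the spirit of smoothed analysis [22]. If $d$ of the values are left unperturbed, the running time grows by a factor of at most $(n+1)^d$ with high probability.

The idea is to search dual space for short *integer* vectors $y$ with $b^Ty=0$. Cramer's rule supplies such vectors whenever $b$ has a sparse representation. For generic values, every such vector annihilates all columns in that representation.

The lattice tools are classical [17, 13]. Recovering a hidden subspace from short orthogonal vectors is the idea behind the attack of Nguyen and Stern [20]. Reading a support from a subspace, and completing a partly known subspace by extra columns, come from joint sparse recovery [9, 16]. The closest earlier theorem is that of Lagarias and Odlyzko [15] and Frieze [10] on random subset sums. It corresponds to one particular family of polytopes, and (2) extends it to all integer matrices. Gamarnik and Zadik [12] and Gamarnik, Kızıldağ and Zadik [11] apply lattice methods to regression with random matrices and with coefficients from a known discrete set. In our setting the matrix is arbitrary and the values may be unknown real numbers.

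The price of this generality is precision. The data must be far more accurate than the bit length of $A$, and our results do not cover real Gaussian matrices or ordinary measurement noise. Section 5 shows how much of this price is unavoidable.

Section 2 collects the tools. Section 3 gives the optimality condition and the algorithm, and Section 4 establishes its performance. Section 5 contains the lower bounds.

## 2 Preliminary

### 2.1 Notation

The columns of $A$ are $a_1,\dots,a_n$. For a set $T$ of columns and a set $I$ of rows, $A_T$, $A_{I,T}$ and $A_{I,\cdot}$ denote the corresponding submatrices, and $V(T)$ is the span of $\{a_j:j\in T\}$. A vector indexed by $I$ is padded with zeros when it is regarded as an element of $\mathbb R^m$. The vector of ones is $e$, and logarithms are to base 2. Running times count bit operations.

Let $1=\Delta_0\le\Delta_1\le\cdots$ be known integers such that every minor of $A$ of order at most $d$ has absolute value at most $\Delta_d$. One may always take $\Delta_d=(d\max_{i,j}|A_{ij}|)^d$, and we assume that $\Delta_d$ is no larger than this. For a totally unimodular matrix, one may take $\Delta_d=1$. Put

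$$H_d=2\Delta_d^2,\qquad Q_d=2^{(d+1)/2}\,d\,H_d .$$

We use standard facts about linear programs [21]. A point of $P$ is a vertex if and only if the columns in its support are independent. The support of any point of $P$ contains the support of a vertex. An optimal vertex of a solvable rational linear program in standard form can be found in polynomial time.

### 2.2 Small dual vectors

**Lemma 2.1.** *Let $K$ be a set of rows and $T$ a set of columns. Suppose that the rows indexed by $I\subseteq K$ form a basis of the row space of $A_{K,T}$. For each $i\in K\setminus I$, there is an integer vector $y$ supported on $I\cup\{i\}$ such that*

$$A_T^Ty=0,\qquad y_i\ne0,\qquad \|y\|_\infty\le\Delta_{|I|}.$$

*These vectors span the left null space of $A_{K,T}$.*

*Proof.* If $I$ is empty, take the coordinate vectors. Otherwise choose $T'\subseteq T$ such that $A_{I,T'}$ is square and nonsingular. Row $i$ of $A_T$ is a unique combination of the rows in $I$. By Cramer's rule, its coefficients are, up to sign, minors of order $|I|$ divided by $\det A_{I,T'}$. Clearing this denominator gives $y$. The resulting $|K|-|I|$ vectors are independent, so they span the null space. □

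### 2.3 Detecting integer relations

We use the following result of Lenstra, Lenstra and Lovász.

**Lemma 2.2** [17]. *Given a rational basis of a lattice of rank $d$, one can compute in polynomial time a basis $u_1,\dots,u_d$, with Gram–Schmidt vectors $u_1^*,\dots,u_d^*$, such that*

$$\|u_j\|_2\le2^{(i-1)/2}\|u_i^*\|_2\quad\text{for all } j\le i.$$

*Moreover, $\|u_1\|_2\le 2^{(d-1)/2}\|u\|_2$ for every nonzero lattice vector $u$.*

**Lemma 2.3.** *Given $v\in\mathbb Q^d$ and a rational $\nu>0$, a polynomial-time test produces one of the following outcomes:*

(i) *the verdict "free", in which case $|v^Ty|>dH_d\nu$ for every nonzero $y\in\mathbb Z^d$ with $\|y\|_\infty\le H_d$;*

(ii) *a nonzero $y\in\mathbb Z^d$ with $\|y\|_2\le Q_d$ and $|v^Ty|\le Q_d\nu$.*

*Proof.* Apply Lemma 2.2 to the lattice $\{(y,v^Ty/\nu):y\in\mathbb Z^d\}$. If $\|u_1\|_2\le Q_d$, return the first $d$ coordinates of $u_1$. Otherwise return "free". In this case every nonzero lattice vector has norm greater than $2dH_d$. A vector $y$ violating (i) would give one of norm at most $\sqrt{d+d^2}\,H_d\le2dH_d$. □

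## 3 Construction of the weight in dual space

We first derive a condition for global optimality in (1).

**Definition 3.1.** A nonempty set $I$ of rows is *free* for $b$ if $b_I^Ty\ne0$ for every nonzero $y\in\mathbb Z^I$ with $\|y\|_\infty\le H_{|I|}$.

The size of a free set is a lower bound for $k^*$. When this bound is attained, the sparsest points have a simple structure.

**Theorem 3.2.** *Let $I$ be free for $b\in\mathbb R^m$, and let $r=|I|$.*

(i) *Every solution of $Ax=b$ has at least $r$ nonzero components.*

(ii) *Suppose that $\widehat x\in P$ has exactly $r$ nonzero components, with support $\widehat T$. Let $J=\{j:a_j\in V(\widehat T)\}$. Then the sparsest points of $P$ are exactly the vertices of the face*

$$F=\{x\in P:\ x_j=0\text{ for all }j\notin J\}.$$

*Proof.* Let $Ax=b$ and let $T$ be the support of $x$. If $A_{I,T}$ had rank less than $r$, Lemma 2.1 would give a nonzero integer vector $y$ supported on $I$ with $A_T^Ty=0$ and $\|y\|_\infty\le\Delta_r$. Then $b^Ty=0$, contrary to freeness. Hence $A_{I,T}$ has rank $r$, which proves (i).

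For (ii), the columns used by a vertex of $F$ are independent and lie in the $r$-dimensional space $V(\widehat T)$. By (i), that vertex is a sparsest point.

Conversely, let $x$ be a sparsest point with support $T$. Both $A_{I,T}$ and $A_{I,\widehat T}$ are nonsingular. For $i\notin I$, let $y$ and $\widehat y$ be the vectors supported on $I\cup\{i\}$ that Lemma 2.1 gives for $T$ and $\widehat T$. Both are orthogonal to $b$. The integer vector

$$\widehat y_i\,y-y_i\,\widehat y$$

is supported on $I$, is orthogonal to $b$, and has entries bounded by $2\Delta_r^2=H_r$. It is therefore zero, so $y$ and $\widehat y$ are proportional. As $i$ varies, these vectors span $V(T)^\perp$ and $V(\widehat T)^\perp$. Thus $V(T)=V(\widehat T)$ and $x\in F$. The columns of $A_T$ are independent, so $x$ is a vertex. □

**Corollary 3.3.** *Suppose that $b$ is rational and that $I$ and $\widehat x$ as in Theorem 3.2(ii) are known.*

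(i) *All sparsest points of $P$ can be listed with polynomial delay.*

(ii) *Any nonnegative rational linear objective can be minimized over the sparsest points in polynomial time.*

(iii) *For each sparsest point, one can compute in polynomial time an optimal weight $w>0$ for which that point is the unique minimizer.*

*Proof.* Restriction to the rows $I$ is injective on $V(\widehat T)$. Hence $F$ is described by the $r$ independent equations $A_{I,J}x_J=b_I$ and by $x_J\ge0$. Every vertex has $r$ positive components, so it is nondegenerate. It therefore has at most $n-r$ neighbors, each obtained by one simplex pivot. The vertex graph is connected, and breadth-first search proves (i); see also [1]. Statement (ii) follows by finding an optimal vertex of $F$.

For (iii), let $x$ be a sparsest point with support $T$, and put

$$y=\frac{A_T(A_T^TA_T)^{-1}e}{\|x\|_1},\qquad s_T=0,\qquad s_j=1+|a_j^Ty|\ \ (j\notin T),\qquad w=A^Ty+s.$$

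Then $w>0$ and $b^Ty=1$. For $z\in P$ we have $w^Tz=1+s^Tz\ge1$. Equality holds exactly when $z$ is supported on $T$, that is, when $z=x$. □

The slack vector above has $\|s\|_0=n-k^*$. Thus $(w,y,s)$ also solves the bilevel ℓ₀-maximization problem of [26, Theorem 3.1].

The algorithm builds $I$ one row at a time. It accepts an approximation $\widetilde b$ of $b$.

**Algorithm 3.4.** Let $\widetilde b\in\mathbb Q^m$ and a rational tolerance $\nu>0$ be given.

- *Initialization.* Set $I=\emptyset$.

- *Step 1.* For $i=1,\dots,m$, apply the test of Lemma 2.3 to $\widetilde b_{I\cup\{i\}}$. If the verdict is "free", add $i$ to $I$. Otherwise record the returned vector as $y^i$, and stop with the answer "undecided" if $y^i_i=0$.

- *Step 2.* Define
$$\widetilde w_j=\sum_{i\notin I}|a_j^Ty^i|,\qquad j=1,\dots,n.$$

- *Step 3.* Solve the weighted ℓ₁-problem
$$\min\{\widetilde w^Tx:\ A_{I,\cdot}\,x=\widetilde b_I,\ x\ge0\}.\tag{3}$$
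If its optimal value is zero, return $I$, $\widetilde w$ and an optimal vertex $\widetilde x$. Otherwise answer "undecided".

The algorithm uses at most $m$ lattice reductions and one linear program, so it runs in polynomial time. When $b$ is rational with common denominator $q$, *exact mode* means that $\widetilde b=b$ and that $\nu$ is the largest power of 2 satisfying

$$2(m+1)Q_{m+1}\nu<1/q.\tag{4}$$

**Theorem 3.5.** *Whenever Algorithm 3.4 returns a point in exact mode, $I$ is free for $b$ and $k^*=|I|$. Moreover, the optimal vertices of (3) are exactly the sparsest points of $P$, and Corollary 3.3 applies.*

*Proof.* By (4), $|b^Ty^i|<1/q$, and hence $b^Ty^i=0$ for all $i\notin I$. Since $b\ne0$ and $y_i^i\ne0$, the set $I$ is nonempty. The last test with verdict "free" was applied to $b_I$, so $I$ is free.

Let $x$ be optimal for (3). Since $\widetilde w^Tx=0$, we have $(y^i)^T(Ax-b)=0$ for every $i\notin I$. The vector $Ax-b$ vanishes on $I$, and $y^i$ is supported on $I\cup\{i\}$ with $y^i_i\ne0$. It follows that $Ax=b$.

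The vertex $\widetilde x$ has at most $|I|$ nonzero components, so Theorem 3.2 applies to it. The vectors $y^i$ are independent. Their orthogonal complement has dimension $|I|$ and contains the $|I|$ independent columns used by $\widetilde x$, so it equals the span of those columns. Thus $J=\{j:\widetilde w_j=0\}$, and the optimal set of (3) is $F$. □

## 4 Guaranteed performance

### 4.1 A deterministic condition

Let $x^*\in P$ have support $S$, and let $r=\operatorname{rank}A_S$. We do not assume that $x^*$ is a sparsest point. The following condition depends on a number $\gamma>0$.

**Assumption 4.1.** Every $y\in\mathbb Z^m$ with $\|y\|_0\le r+1$, $\|y\|_2\le Q_{r+1}$ and $A_S^Ty\ne0$ satisfies $|b^Ty|\ge\gamma$.

The assumption holds for some $\gamma$ unless $b$ lies in one of finitely many proper subspaces of $V(S)$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, that $\|\widetilde b-b\|_\infty\le\nu$, and that $2(r+1)Q_{r+1}\nu<\gamma$. Then Algorithm 3.4 returns a point, and*

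$$|I|=r=k^*,\qquad \{j:\widetilde w_j=0\}=\{j:a_j\in V(S)\}.$$

*The supports of the optimal vertices of (3) are exactly the supports of the sparsest points of $P$. Corresponding points differ by at most $r\Delta_r\nu$ in each component.*

*Proof.* We show by induction that the rows in $I$ form a basis for the span of the rows of $A_S$ processed so far. Consider row $i$, and let $d=|I|+1\le r+1$.

Suppose first that row $i$ of $A_S$ depends on the rows in $I$. Lemma 2.1 gives a nonzero integer vector $y$ supported on $I\cup\{i\}$ with $A_S^Ty=0$ and $\|y\|_\infty\le H_d$. Then $b^Ty=0$ and $|\widetilde b^Ty|\le dH_d\nu$. Hence the verdict cannot be "free".

Conversely, suppose that the test returns a vector $y^i$. Then

$$|b^Ty^i|\le Q_d\nu+\nu\|y^i\|_1\le2dQ_d\nu<\gamma .$$

Assumption 4.1 forces $A_S^Ty^i=0$. Since the rows in $I$ are independent, we have $y_i^i\ne0$, and row $i$ depends on them. This completes the induction.

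Step 1 therefore ends with $|I|=r$, and the $m-r$ vectors $y^i$ span $V(S)^\perp$. This identifies the zero set $J$ of $\widetilde w$.

The last verdict "free" shows that every nonzero $y\in\mathbb Z^I$ with $\|y\|_\infty\le H_r$ satisfies

$$|\widetilde b_I^Ty|>rH_r\nu\ge|(\widetilde b_I-b_I)^Ty|.\tag{5}$$

Thus $b_I^Ty$ is nonzero and has the same sign as $\widetilde b_I^Ty$. In particular, $I$ is free for $b$.

Some vertex of $P$ has its support in $S$. It has at most $r$ nonzero components, and hence exactly $r$ by Theorem 3.2(i). Its columns span $V(S)$. By Theorem 3.2(ii), $k^*=r$ and the sparsest points are the vertices of

$$\{x\ge0:\ A_{I,J}x_J=b_I,\ x_j=0\text{ for }j\notin J\}.$$

Replacing $b_I$ by $\widetilde b_I$ gives the set of feasible points of (3) with objective value zero.

It remains to compare the feasible bases of these two systems. Let $T\subseteq J$ be such that $A_{I,T}$ is square and nonsingular. Each component of $A_{I,T}^{-1}b_I$ equals $b_I^Ty/\det A_{I,T}$, where $y$ is a row of the adjugate. This $y$ is a nonzero integer vector with $\|y\|_\infty\le\Delta_r$. By (5), the component is nonzero and keeps its sign when $b_I$ is replaced by $\widetilde b_I$. It changes by at most $r\Delta_r\nu$. The two systems therefore have the same feasible bases, all nondegenerate. In particular, (3) has optimal value zero. □

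### 4.2 Random values on an arbitrary support

Define

$$B_r=(r+1)\log(3mQ_{r+1})=r^2/2+O\big(r\log(2m\Delta_{r+1})\big).$$

The next theorem is our main performance guarantee.

**Theorem 4.3.** *Let $A$ be any integer matrix, let $S$ be any set of columns with $r=\operatorname{rank}A_S\ge1$, and let $\varepsilon\in(0,1)$. Let $b=Ax^*$, where $x^*$ is supported on $S$ and its values on $S$ are independent positive random variables.*

(i) *Suppose that these variables are rational and that none takes any single value with probability greater than $\varepsilon2^{-B_r}$. Then, with probability at least $1-\varepsilon$, Algorithm 3.4 returns a point in exact mode. All conclusions of Theorem 3.5 and Corollary 3.3 then hold.*

(ii) *Suppose that these variables have densities bounded by $1/\sigma$, and let $\nu\le\varepsilon\sigma2^{-2B_r-1}$. Then, with probability at least $1-\varepsilon$, the conclusions of Theorem 4.2 hold simultaneously for all rational $\widetilde b$ with $\|\widetilde b-b\|_\infty\le\nu$.*

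*Proof.* Assumption 4.1 concerns at most

$$\big(m(2Q_{r+1}+1)\big)^{r+1}\le2^{B_r}$$

vectors $y$. For each of them, choose $j\in S$ with $a_j^Ty\ne0$. By integrality, $|a_j^Ty|\ge1$. Conditioning on the other values, we may write

$$b^Ty=(a_j^Ty)\,x_j^*+c$$

with $c$ fixed.

In case (i), this expression vanishes with probability at most $\varepsilon2^{-B_r}$. With probability at least $1-\varepsilon$, it is therefore nonzero for all the vectors $y$. Assumption 4.1 then holds with $\gamma=1/q$, and (4) allows us to apply Theorem 4.2.

In case (ii), take $\gamma=\varepsilon\sigma2^{-B_r-1}$. For each $y$, the event $|b^Ty|<\gamma$ has probability at most $2\gamma/\sigma=\varepsilon2^{-B_r}$. Hence Assumption 4.1 holds with probability at least $1-\varepsilon$. Since $2(r+1)Q_{r+1}<2^{B_r}$, the tolerance satisfies the hypothesis of Theorem 4.2. □

Part (i) covers the smoothed values

$$x_j^*=x_j^0+\sigma2^{-B}u_j\qquad(j\in S).$$

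Here $x_j^0\ge0$ and $\sigma>0$ are arbitrary rationals, the $u_j$ are independent and uniform on $\{1,\dots,2^B\}$, and $B\ge B_r+\log(1/\varepsilon)$. This gives (2).

Values of either sign are handled by applying the algorithm to $[A,-A]$. This matrix has the same minor bounds, and the probability estimates above do not use positivity.

**Corollary 4.4.** *Let $|S|=k<n$. Suppose that the values of $x^*$ and the precision of the data are as in Theorem 4.3.*

(i) *If every $k+1$ columns of $A$ are independent, Algorithm 3.4 finds $S$ with probability at least $1-\varepsilon$. In particular, $m=k+1$ rows suffice for every full-spark integer matrix.*

(ii) *Let $A$ have $k+1$ rows and independent uniform $\pm1$ entries, independent of $x^*$, and take $\Delta_d=d^d$. Then the algorithm finds $S$ with probability at least $1-\varepsilon-n(1/2+o(1))^{k}$ as $k\to\infty$.*

*Proof.* If $[A_S,a_j]$ has full column rank for every $j\notin S$, then the zero set of $\widetilde w$ in Theorem 4.2 is $S$. This proves (i). A random $d\times d$ sign matrix is singular with probability $(1/2+o(1))^d$ [24]. A union bound over $j$ proves (ii). □

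**Remark 4.5.** Under the hypotheses of Theorem 4.2, every lattice in Step 1 has rank at most $r+1$. A shortest vector in rank $d$ can be found in time $2^{O(d)}$ times a polynomial [18]. Using it in Lemma 2.3 replaces $Q_d$ by $2dH_d$, and all proofs remain valid. Thus $B_r$ can be reduced to $O(r\log(2m\Delta_{r+1}))$ at the cost of a factor $2^{O(r)}$ in running time.

### 4.3 Arbitrary and partly random values

Applying lattice reduction to all rows at once yields an exact algorithm for every rational instance. Its cost is governed by the gap between $k^*$ and a computable lower bound. Put

$$R=\sqrt m\,\Delta_m,\qquad Q=2^{m/2}R.$$

**Theorem 4.6.** *For every rational $b$ with $P\ne\emptyset$, one can compute in polynomial time a subspace $V_0$ with the following properties.*

(i) *If $T$ is the support of any solution of $Ax=b$, then $V_0\subseteq V(T)$. In particular, $g=k^*-\dim V_0\ge0$.*

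(ii) *A sparsest point can be found in time $\min\{(n+1)^g,2^n\}$ times a polynomial, without knowing $g$.*

(iii) *Let $b=Ax^*$, where $x^*\ge0$ is rational and has a fixed support. Suppose that $d$ of its nonzero values are fixed, and that the others are independent and take no single value with probability greater than $\pi$. Then $g\le d$ with probability at least $1-\pi(3Q)^m$.*

*Proof.* Let $q$ be a common denominator of $b$. Apply Lemma 2.2 to the lattice

$$\{(y,\ 2q\lceil Q\rceil\, b^Ty):\ y\in\mathbb Z^m\}.$$

Let $t$ be the last index with $\|u_t^*\|_2\le R$, or let $t=0$ if there is none. The vectors $u_1,\dots,u_t$ have norm at most $Q$, so their last coordinates vanish. Write $u_i=(y^i,0)$ for $i\le t$, and let $V_0$ be the orthogonal complement of $y^1,\dots,y^t$.

A lattice vector whose last nonzero basis coefficient has index $i>t$ has norm at least $\|u_i^*\|_2>R$. Hence every integer $y$ with $b^Ty=0$ and $\|y\|_2\le R$ belongs to $V_0^\perp$. By Lemma 2.1, $V(T)^\perp$ is spanned by such vectors. This proves (i).

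For (ii), examine the column sets $G$ in order of increasing size. For each one, test by linear programming whether some point of $P$ uses only columns in $V_0+V(G)$. At the first success, return a vertex of that face. It has at most $\dim V_0+|G|$ nonzero components. If $T$ is a sparsest support, then (i) gives $V(T)=V_0+V(G)$ for some $G\subseteq T$ of size $g$. The search therefore stops with $|G|\le g$, and the returned vertex is sparsest.

For (iii), let $S$ be the support of $x^*$ and let $S'\subseteq S$ index the random values. There are at most $(3Q)^m$ integer vectors of norm at most $Q$. Each one with $A_{S'}^Ty\ne0$ satisfies $b^Ty=0$ with probability at most $\pi$. Outside the union of these events, $V(S')\subseteq V_0$. Consequently,

$$k^*\le\dim V(S)\le\dim V(S')+d\le\dim V_0+d.\qquad□$$

If $d=0$, the values have polynomial bit length, and $\pi\le2^{-n}(3Q)^{-m}$, then this algorithm is always correct and has polynomial expected running time.

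### 4.4 Arbitrary Fourier samples

The same principle applies to Fourier measurements, with integers replaced by cyclotomic integers. Unlike Prony's method, it places no condition on the sampled frequencies.

**Theorem 4.7.** *Let $n$ be prime and let $\zeta=e^{2\pi\mathrm i/n}$. Let $S,\Omega\subseteq\mathbb Z_n$ be any sets with $|S|=k\ge1$ and $|\Omega|=k+1$. Suppose that the values $x_j^*$, $j\in S$, are independent and satisfy $\Pr(|x_j^*-t|\le u)\le u/\sigma$ for all $t\in\mathbb C$ and $u>0$. Put*

$$b_\omega=\sum_{j\in S}x_j^*\zeta^{\omega j}\qquad(\omega\in\Omega).$$

*There is an absolute constant $C$ with the following property. Given a rational $\nu\le\varepsilon\sigma2^{-Ck^2n^2}$ and approximations of the $b_\omega$ within $\nu/2$, a polynomial-time algorithm finds $S$ with probability at least $1-\varepsilon$.*

*Proof.* Let $D=(k+1)(n-1)$. To each $c\in\mathbb Z^D$, associate

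$$y_\omega=\sum_{l=0}^{n-2}c_{\omega,l}\zeta^l,\qquad h_j=\sum_{\omega\in\Omega}y_\omega\zeta^{\omega j}.$$

If $c\ne0$, then $y\ne0$. With $v_{\omega,l}=\zeta^lb_\omega$, we have $v^Tc=\sum_{j\in S}h_jx_j^*$. Compute $\widetilde v$, with rational real and imaginary parts, such that $\|\widetilde v-v\|_\infty\le\nu$. Apply Lemma 2.2 to the lattice of vectors

$$\big(c,\ \operatorname{Re}(\widetilde v^Tc)/\nu,\ \operatorname{Im}(\widetilde v^Tc)/\nu\big),\qquad c\in\mathbb Z^D.$$

By Chebotarëv's theorem, every square submatrix of $(\zeta^{\omega j})$ is nonsingular [23]. The signed maximal minors of the $\Omega\times S$ submatrix therefore give a nonzero $y$ with $h_S=0$. Each minor is a signed sum of $k!$ powers of $\zeta$. Using $\zeta^{n-1}=-\sum_{l\le n-2}\zeta^l$, we obtain $\|c\|_\infty\le k!$. The corresponding lattice vector has norm at most $2Dk!$.

The first reduced vector thus yields $c\ne0$ with

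$$\|c\|_2\le M:=2^{D/2+1}Dk!,\qquad |v^Tc|\le2DM\nu.\tag{6}$$

Now fix any $c$ with $\|c\|_2\le M$ and $h_j\ne0$ for some $j\in S$. The $n-1$ Galois conjugates of $h_j$ have modulus at most $DM$, and their product is a nonzero integer. Hence $|h_j|\ge(DM)^{-(n-2)}$. After conditioning on the other values, the second inequality in (6) has probability at most $2\nu(DM)^{n-1}/\sigma$.

There are at most $(3M)^D$ such vectors $c$, and $\log M=O(kn)$. For a sufficiently large $C$, the total probability is at most $\varepsilon$.

Outside this event, the computed $h$ vanishes on $S$. By Chebotarëv's theorem, it has at most $k$ zeros. So $S$ is its zero set, which is found by exact arithmetic in $\mathbb Z[\zeta]$. □

## 5 Limits of the guarantees

One family of polytopes accounts for the precision required above. Given positive numbers $c_1,\dots,c_k$ and a set $T\subseteq\{1,\dots,k\}$, let $t=\sum_{i\in T}c_i$ and consider

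$$P=\Big\{(u,v)\in\mathbb R_+^{2k}:\ u_i+v_i=c_i\ \ (1\le i\le k),\ \ \sum_{i=1}^ku_i=t\Big\}.\tag{7}$$

This is a transportation polytope with $k+1$ equations, and its matrix is totally unimodular. It contains the point $x^T$ with $u_i=c_i$ for $i\in T$ and $v_i=c_i$ for $i\notin T$. The nonzero values of $x^T$ are exactly $c_1,\dots,c_k$.

**Proposition 5.1.** *Let $T$ be uniformly random, and let the $c_i$ be independent of $T$ and of each other.*

(i) *If the $c_i$ are uniform on $\{1,\dots,2^B\}$, then finding a sparsest point of (7) is equivalent to solving the random subset-sum instance $(c,t)$.*

(ii) *Let the $c_i$ be uniform on $[1,2]$. Any method that receives $c$ exactly and $t$ rounded to a multiple of $\nu$ finds the sparsest support with probability at most $(2k/\nu+2)2^{-k}$.*

(iii) *For the distribution in (ii), a list of $N$ weights chosen independently of $(c,T)$ contains a positive multiple of an optimal weight with probability at most $N(k+1)2^{-k}$.*

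*Proof.* Every point of (7) has at least one nonzero component in each pair $(u_i,v_i)$. It has exactly $k$ nonzero components if and only if it equals $x^{T'}$ for a set $T'$ with $\sum_{i\in T'}c_i=t$. This proves (i).

In (ii) and (iii), the subset sums are almost surely distinct, so $x^T$ is the unique sparsest point. Condition on $c$ and on any randomness of the method. The rounded value of $t$ has at most $2k/\nu+2$ possibilities, whereas $T$ has $2^k$ equally likely values. This proves (ii).

For (iii), let $\theta_i$ be the weight of $u_i$ minus the weight of $v_i$. Suppose that $x^T$ is the unique minimizer. For $i\in T$ and $j\notin T$, it is feasible to move a small amount from $u_i$ to $v_i$ and the same amount from $v_j$ to $u_j$. This must increase the objective, so $\theta_i<\theta_j$. For a fixed weight, at most $k+1$ sets $T$ satisfy all these inequalities. □

For (7), Theorem 4.3(i) requires $B=k^2/2+O(k\log k)$ bits at a fixed failure probability. This is the bound of Frieze [10], including its leading constant. A polynomial-time version of Theorem 4.3 with $k^{2-\eta}$ bits for some fixed $\eta\in(0,1)$, even for totally unimodular matrices alone, would solve random subset sums of that bit length. We know of no such algorithm. Part (ii) shows unconditionally that the error tolerance in Theorem 4.3(ii) must be exponentially small in $k$.

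## 6 Conclusions

For an arbitrary integer matrix, an optimal weight for ℓ₀-minimization can be computed in polynomial time whenever the rational right-hand side avoids finitely many proper subspaces of the span of a feasible support. In that case the sparsest points are the vertices of one nondegenerate face, and a free set of rows certifies their optimality. Independent values with polynomially many random bits satisfy this condition with high probability on every support. The method needs very accurate data. For totally unimodular matrices and fixed failure probability, its random-bit requirement has the same order as that of lattice algorithms for random subset sums, which form a special case.
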